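# An Analysis of the Number of Sampled States Needed by $L_1$-Regularized Approximate Linear Programming: The Exponential Rate Is Exactly Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for approximate linear programming, and for its $L_1$-regularized form RALP, assume either a constraint at every state or a sample already known to be good. In this paper, we determine how many states must be sampled when we know only that $d$ features approximate the optimal value function. For any fixed $\eta>0$, we give an adaptive sampling rule which matches the Lyapunov-weighted error bound of the complete linear program up to a constant factor. It samples $(2+\eta)^d$ states, times a polynomial in $d$ and the logarithm of the precision, whatever the state space, action set and discount factor. We then prove that no algorithm succeeds with $(2-\eta)^d$ states, even in noise-free MDPs with $O(d)$ actions, a polynomial horizon and an exactly representable value function. The base of the exponential cost of planning with linear features is therefore two.

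## 1. Introduction

The linear programming approach to value function approximation asks little of its features. If their span contains a good approximation of the optimal value function, the linear program finds one (de Farias and Van Roy, 2003). $L_1$-Regularized Approximate Linear Programming (RALP) adds a bound on the weights, which keeps the program bounded when most of its constraints have not been sampled (Petrik et al., 2010).

However, the guarantee depends on which constraints are missing. Taylor, Geer and Piekut (2014) studied how the sampling distribution, the state-relevance weights and a Lyapunov function affect RALP. Their bound has two terms. The first measures the quality of the features. The second measures the largest hole in the sample, and is small only if every state is close to a sampled one. This leaves a basic question: how should states be sampled, and how many are needed, to obtain the first term alone?

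In Section 4, we show that $(2+\eta)^d$ adaptively chosen states suffice, up to polynomial and logarithmic factors, for arbitrary state-relevance weights. The error exceeds the classical bound by a factor $O(1/\eta)$. Taking $\eta=1/d$ brings the exponential factor to $2^d$. We assume no smoothness, coverage or knowledge of the optimal policy. In bounds obtained by covering the features, the base of the exponential instead grows with the horizon or the precision.

Section 5 shows that the base cannot be lowered. The result holds for every algorithm, and it holds in the noise-free setting of Taylor et al. with only linearly many actions.

Both results concern the number of samples. Our algorithm searches a grid of weight vectors, and we make no claim that it is computationally efficient.

## 2. Notation and Problem Statement

An MDP is a tuple $(\mathcal S,\mathcal A,P,R,\gamma)$ with a measurable state space, a finite action set and a discount factor $\gamma\in(0,1)$. We write $P_aV(s)$ for the expected value of $V$ after taking action $a$ in state $s$. The Bellman operator is
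$$TV(s)=\max_{a\in\mathcal A}\{R(s,a)+\gamma P_aV(s)\}.$$
An MDP is *noise-free* if its transitions and rewards are deterministic.

**Definition 1.** A function $L:\mathcal S\to(0,\infty)$ is a *Lyapunov function* with modulus $\beta<1$ if $\gamma P_aL\le\beta L$ for all $a$.

The function $L\equiv1$ always qualifies, with $\beta=\gamma$. The state-relevance weights are a distribution $\rho$ with $\rho^TL=\mathbb E_\rho L<\infty$. We use the norms
$$\|V\|_{\infty,1/L}=\sup_s|V(s)|/L(s),\qquad \|V\|_{1,\rho}=\mathbb E_\rho|V|.$$
We assume $R/L$ is bounded. The optimal value function $V^*$ is then the unique fixed point of $T$ with finite weighted max-norm.

Each state has a row vector $\Phi(s)$ of $d\ge2$ features, scaled so that $|\Phi_j|\le L$. We assume the set $\{\Phi(s)/L(s)\}$ is closed, so that linear functions attain their maxima on it. Weights lie in $\mathcal W=\{w:\|w\|_1\le\psi\}$. We count the bias weight in this norm, which costs little because $\psi$ enters Theorem 1 only logarithmically. For a set $\Sigma$ of sampled states, RALP is
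$$\min_{w\in\mathcal W}\ \rho^T\Phi w\qquad\text{s.t.}\quad T\Phi w(s)\le\Phi(s)w\quad\forall s\in\Sigma. \tag{1}$$

A *query* at $s$ returns $R(s,a)$ and $P_a\Phi(s)$ for all $a$. These are the coefficients of the constraints at $s$, and in a noise-free MDP they cost one sample per action. An algorithm knows $\Phi,L,\beta,\gamma,\psi,\rho$ and the number $\epsilon$ below. It learns about $P$ and $R$ only through queries.

**Assumption 1.** Some $w\in\mathcal W$ satisfies $\|V^*-\Phi w\|_{\infty,1/L}\le\epsilon$, where $0<\epsilon\le\psi$.

## 3. Previous Work

Approximate linear programming is due to Schweitzer and Seidmann (1985). De Farias and Van Roy (2003) showed that if every constraint is present and $L$ lies in the span of the features, the unregularized solution $\tilde w$ satisfies
$$\|V^*-\Phi\tilde w\|_{1,\rho}\le\frac{2\rho^TL}{1-\beta}\,\epsilon. \tag{2}$$
Their analysis of constraint sampling (2004) uses a distribution defined through the optimal policy. Petrik et al. (2010) and Taylor et al. (2014) assume a dense sample instead.

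Taylor et al. also let the inequality of Definition 1 fail on an exceptional set. We do not, because (2) can then be false. Let a state with reward 1 lead to an absorbing state with reward 0, and use only the constant feature. The best error is $1/2$, but the program returns $1/(1-\gamma)$. Declaring both states exceptional would nevertheless permit $\beta=0$.

Lakshminarayanan et al. (2018) and Shariff and Szepesvári (2020) showed that it suffices to sample *core states*, whose features contain all other features in their convex hull. Such a set may be the whole state space. Replacing it with a net costs $(\psi/\epsilon)^{\Theta(d)}$ states in general. TensorPlan (Weisz et al., 2021b) needs no core states, but for horizon $H$ its cost is polynomial in $(dH/\epsilon)^{|\mathcal A|}$.

Among lower bounds, Weisz et al. (2021a) proved $2^{\Omega(\min(d,H))}$ for linear action-value functions, using exponentially many actions. With polynomially many actions, Weisz et al. (2022) proved $2^{\Omega(\min(d^{1/4},H^{1/2}))}$. That construction uses noisy rewards and a fixed horizon, and its authors note that it does not immediately apply under discounting. Zanette (2021) gave exponential lower bounds for samples chosen in advance. We borrow his device of placing the states in a ball and hiding the information near a small part of its boundary.

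The number $2^d$ comes from discrete geometry. Danzer and Grünbaum (1962) showed that at most $2^d$ points in $\mathbb R^d$ can avoid all obtuse angles, and Gerencsér and Harangi (2019) found $2^{d-1}+1$ points with only acute angles. Gorodzha (2026) proved that the fractional illumination number of every convex body is at most $2^d$. From that work we take the idea of extracting the factor $2^d$ from a quadratic overlap quantity. Illumination concerns a fixed body, whereas the convex hull of our candidates changes with each answer, so we need the deletion-resistant statement of Lemma 2. Our lower bound combines acute sets with expander codes (Sipser and Spielman, 1996) and distance amplification (Alon et al., 1992).

## 4. Sufficient Sampling

Our approach is constraint generation. Given a proposed weight vector, we either find a constraint it violates or prove that its value function is nowhere far below $V^*$. The difficulty is to reach the second conclusion after seeing few states.

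Let $N=d\psi/\epsilon$ and $G=\mathcal W\cap(\epsilon/d)\mathbb Z^d$, so that $|G|\le(3N)^d$. Note that $\|\Phi v\|_{\infty,1/L}\le\|v\|_1$. Rounding the vector of Assumption 1 toward zero therefore gives $w^*\in G$ with
$$\|V^*-\Phi w^*\|_{\infty,1/L}\le2\epsilon. \tag{3}$$

**Definition 2.** For $u\in\mathbb R^d$, let $M(u)=\max_s\Phi(s)u/L(s)$. When $M(u)>0$, to *probe* $u$ is to query a state $s$ attaining this maximum and form the residual
$$e(w)=\frac{T\Phi w(s)-\Phi(s)w}{L(s)}.$$

The function $M$ is subadditive and positively homogeneous, and $|M(u)|\le\|u\|_1$. We use only the following properties of a probe. The constants leave room for noise later.

**Lemma 1.** The residual obtained by probing $u$ satisfies:

1. $e$ is convex, and $|e(v)-e(v')|\le2\|v-v'\|_1$ for all $v,v'$;
2. $|e(w^*)|\le5\epsilon$;
3. $e(v+u)\le e(v)-\frac12(1-\beta)M(u)$ for all $v$.

**Proof:** The function $e$ is a maximum of affine functions. Definition 1 gives
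$$|TV(s)-TV'(s)|\le\beta L(s)\|V-V'\|_{\infty,1/L}.$$
This proves the first property. With (3) and $TV^*=V^*$, it also gives $|e(w^*)|\le4\epsilon$. Finally, $\Phi u\le M(u)L$ everywhere, with equality at $s$. Adding $u$ to $v$ thus raises $T\Phi v(s)$ by at most $\beta M(u)L(s)$, and raises $\Phi(s)v$ by exactly $M(u)L(s)$. ∎

Suppose $M(u)$ is large and $x_0-u$ is a convex combination of $x_1,\dots,x_r$. By Lemma 1, the vectors $x_0,\dots,x_r$ cannot all have small residuals, so probing $u$ rules out one of them. The next lemma finds a vector with so many representations of this kind that no small set meets them all.

**Lemma 2.** Let $2\le b\le3$, let $X\subseteq\mathbb Z^d\cap[-N,N]^d$ be nonempty, and set
$$m=\lfloor d\log_2(3N)\rfloor+1,\qquad \alpha=\frac1{4m^2b^d}.$$
There exist $z\in\mathbb R^d$, $r\ge0$ and positive $\lambda_1,\dots,\lambda_r$ with $\sum_i\lambda_i\le1/(b-1)$ such that the following holds. For every $B\subseteq X$ with $|B|\le\alpha|X|$, there are $x_0,\dots,x_r\in X\setminus B$, not necessarily distinct, with
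$$\Big\|x_0-\sum_{i=1}^r\lambda_ix_i-z\Big\|_\infty\le1.$$

**Proof Sketch:** Add random elements of $X$ at scales $1,b,b^2,\dots$. Each new scale enlarges the available volume by only $b^d$. Hence there is a set of scales in which removing any one multiplies the collision probability of the sum by at most $2b^d$. Collision probabilities do not depend on signs, so we may subtract the smaller scales from the largest. Cauchy–Schwarz then shows that some value of this difference survives every small deletion.

The full proof is in Appendix A.

For the rest of this section, fix $\eta\in(0,1]$ and let
$$\Delta=\frac{100\,\epsilon}{\eta(1-\beta)}.$$

**Lemma 3.** Given $c\in\mathcal W$, with $O(\eta^{-1}(2+\eta)^dd^3\log^4N)$ probes we can either find a residual with $e(c)>5\epsilon$, or correctly conclude that $M(w^*-c)\le\Delta$.

**Proof:** Start with $Z=\{x\in G:M(x-c)>\Delta\}$. After each probe, stop if $e(c)>5\epsilon$. Otherwise delete from $Z$ every $x$ with $|e(x)|>5\epsilon$. The vector $w^*$ is never deleted, so if $Z$ becomes empty, then $M(w^*-c)\le\Delta$. It remains to choose the probes.

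Divide the current $Z$ into shells
$$\{x\in Z:t<M(x-c)\le(1+\eta/2)t\},\qquad t=\Delta(1+\eta/2)^j,\quad j\ge0.$$
Because $M(x-c)\le2\psi$, there are at most $S=O(\eta^{-1}\log N)$ nonempty shells. Let $X$ be the largest and $t$ its parameter.

Apply Lemma 2 to $(d/\epsilon)X$ with $b=2+\eta$, and scale $z$ back by $\epsilon/d$. Put $\lambda=\sum_i\lambda_i\le1/(1+\eta)$ and $u=z-(1-\lambda)c$. Every tuple supplied by the lemma then satisfies
$$\|x_0-f-u\|_1\le\epsilon,\qquad\text{where } f=\sum_i\lambda_ix_i+(1-\lambda)c. \tag{4}$$
Take such a tuple for $B=\emptyset$. Since $f-c=\sum_i\lambda_i(x_i-c)$,
$$t<M(x_0-c)\le M(u)+\frac{1+\eta/2}{1+\eta}\,t+\epsilon.$$
Consequently,
$$M(u)>\frac{\eta\Delta}4-\epsilon\ge\frac{24\epsilon}{1-\beta}. \tag{5}$$

We probe $u$. Suppose $e(c)\le5\epsilon$ and at most $\alpha|X|$ elements of $X$ are deleted. Lemma 2 then supplies a tuple of surviving elements satisfying (4). Convexity gives $e(f)\le5\epsilon$, so Lemma 1 and (5) give
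$$e(x_0)\le e(f+u)+2\epsilon<5\epsilon-12\epsilon+2\epsilon=-5\epsilon.$$
This contradicts the survival of $x_0$.

Each probe therefore stops the procedure or deletes at least a fraction $\alpha/S$ of $Z$. There are at most $1+(S/\alpha)\ln|G|$ probes, which is the stated bound. ∎

We can now state our first main result.

**Theorem 1.** Under Assumption 1, for every $\rho$ and $\eta\in(0,1]$, a deterministic algorithm queries
$$O\!\left(\eta^{-1}(2+\eta)^d\,d^5\log^5\frac{d\psi}{\epsilon}\right)$$
states, where the implied constant is absolute, and returns $\hat w\in\mathcal W$ with
$$\|V^*-\Phi\hat w\|_{1,\rho}\le\frac{202\,\rho^TL}{\eta(1-\beta)}\,\epsilon. \tag{6}$$
For $\eta=1/d$, the number of queries is $O(2^dd^6\log^5(d\psi/\epsilon))$.

**Proof:** By the centerpoint theorem (Rado, 1946), every nonempty finite $G'\subset\mathbb R^d$ has a point $c$ in its convex hull such that each closed halfspace containing $c$ contains at least $|G'|/(d+1)$ elements of $G'$.

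Start with $G'=G$. While $G'$ is nonempty, apply Lemma 3 to a centerpoint $c$ of $G'$.

- If it finds a residual with $e(c)>5\epsilon$, delete from $G'$ all $x$ with $e(x)>5\epsilon$.
- Otherwise *accept* $c$, and delete from $G'$ all $x$ with $\rho^T\Phi x\ge\rho^T\Phi c$.

In both cases the deleted region contains a closed halfspace containing $c$. In the first case this follows by taking a subgradient of $e$ at $c$. Hence $G'$ is empty after $O(d^2\log N)$ rounds, which gives the query bound.

Return the accepted point $\hat w$ with the smallest objective. The vector $w^*$ was deleted at some time, and only an acceptance can delete it. Writing $D=\Phi(\hat w-w^*)$, we conclude that
$$\rho^TD\le0\qquad\text{and}\qquad D\ge-\Delta L, \tag{7}$$
where the second inequality is the conclusion of Lemma 3. Thus
$$\|D\|_{1,\rho}=\rho^TD+2\rho^T\max(-D,0)\le2\Delta\,\rho^TL.$$
Combining this with (3) proves (6). ∎

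### 4.1 Discussion

For fixed $\eta$, bound (6) is the classical bound (2) up to a constant, with no term for unsampled regions. The Lyapunov function need not lie in the span of the features. It affects the error through $\rho^TL/(1-\beta)$, and it affects the sample through the ratio $\Phi(s)u/L(s)$. Other things being equal, that ratio favors states where $L$ is small, as Taylor et al. recommended.

A suitable choice of state-relevance weights also gives a guarantee for the greedy policy. These weights depend only on the features.

**Corollary 1.** Let $L\equiv1$ and $\beta=\gamma$. With $O(2^dd^6\log^5(d\psi/\epsilon))$ queries we can find $\hat w$ whose greedy policy loses at most $204d^2\epsilon/(1-\gamma)^2$ from every state.

**Proof:** Let $K$ be the convex hull of the feature vectors and $g$ its centroid. Run Theorem 1 with $\eta=1/d$ and with $\rho$ chosen so that $\rho^T\Phi=g$. Minkowski's inclusion $-(K-g)\subseteq d(K-g)$ gives
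$$D(s)-\rho^TD\le d\,(\rho^TD-\min D).$$
By (7), $-\Delta\le D\le d\Delta$. Hence $\|V^*-\Phi\hat w\|_\infty\le102d^2\epsilon/(1-\gamma)$. The loss of a greedy policy is at most $2\gamma/(1-\gamma)$ times this error (Singh and Yee, 1994). ∎

If $V^*$ is exactly representable, $\epsilon$ may be chosen freely. The number of states needed for a given policy loss is then polylogarithmic in both the horizon and the inverse loss.

The same base is achieved with noisy transitions and without advance knowledge of the state space.

**Corollary 2.** Let $L\equiv1$ and $\beta=\gamma$, and let $\rho$ be supported on finitely many given states. Suppose a simulator can be called only at given or previously returned states, and returns $R(s,a)$ and a random successor with its features. Then (6) can be achieved with probability $1-\delta$ using
$$(2+\eta)^d\,|\mathcal A|\cdot\mathrm{poly}\Big(d,\frac\psi\epsilon,\frac1\eta,\frac1{1-\gamma},\log\frac{|\mathcal A|}\delta\Big)$$
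calls.

**Proof:** Redefine $M(u)$ as the maximum over the support of $\rho$, which is the only place (7) is needed. It suffices to implement probes satisfying Lemma 1.

Start at a state attaining $M(u)$. At the current state $s$, draw $n$ fresh successors for each action. If one of them has
$$\Phi(s')u>\Big(1+\frac{1-\gamma}2\Big)\Phi(s)u,$$
move there and repeat. Otherwise return the residual at $s$ computed from the empirical transitions. By (4) and (5), $\|u\|_1\le3\psi$ and $M(u)\ge\epsilon$, so there are $O(\log N/(1-\gamma))$ moves.

The first property of Lemma 1 is unchanged. The third holds because $\gamma(1+\frac{1-\gamma}2)-1\le-\frac{1-\gamma}2$ and $\Phi(s)u\ge M(u)$. These two properties alone bound the number of probes, and hence the number of batches.

The second property holds if every batch estimates $P_aV^*(s)$ within $\epsilon$. Since $|V^*|\le2\psi$, Hoeffding's inequality and a union bound over the batches ensure this for polynomial $n$. ∎

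## 5. Necessary Sampling

We now construct MDPs in which every query rules out only about a $2^{-d}$ fraction of the possible value functions. Each action will correspond to a linear inequality satisfied by all the candidates. A state will reveal nothing about a candidate if one of the inequalities available there is tight at it. The next lemma arranges this with few inequalities.

**Lemma 4.** For each integer $k\ge5$ there is a constant $C_0$ such that the following holds for all large $n$, with $\kappa=n^{-C_0}$. There are a finite set $\Theta$ in the unit $L_1$ ball of $\mathbb R^{(k+4)n}$ and at most $C_0n$ affine functions
$$\ell_a(w)=\langle\nu_a,w\rangle-r_a,\qquad\|\nu_a\|_2\le1,\quad|r_a|\le1,$$
with these properties.

1. On $\Theta$, each $\ell_a$ is either zero or at least $\kappa$. We call $a$ *tight* at $w$ if $\ell_a(w)=0$.
2. For every Euclidean unit vector $u$, all but a fraction $2^{-(k-4)n}$ of the points of $\Theta$ have a tight $a$ with $\langle\nu_a,u\rangle\ge\kappa$.
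3. $\Theta$ is partitioned into classes, each containing at most half of its points. Class $j$ is the zero set in $\Theta$ of some $\ell_{a_j}$. There is a unit vector $s_1$ with $|\langle s_1,w-w'\rangle|\ge\kappa$ whenever $w,w'$ lie in different classes.

**Proof Sketch:** An acute set has pairwise disjoint cones of inward directions at its points, but the known large acute sets have very small margins. We therefore use one only in constant dimension $k$, as the alphabet of a code of length $n$. Local constraints along two expanding set systems force any direction that is nearly feasible at a codeword to determine almost all of its symbols.

The full proof is in Appendix B.

**Theorem 2.** For every $\eta\in(0,1)$ there is a constant $C$ such that the following holds for all large $d$ and all $\gamma\in[1-d^{-C},1)$. There are $d$ features bounded by 1, two states $s_0,s_1$, and a family of noise-free MDPs with at most $Cd$ actions and rewards in $[-1,1]$, each satisfying $V^*=\Phi w$ for some $\|w\|_1\le1$. On this family, each of the following tasks requires at least $(2-\eta)^d$ queries in the worst case, for any randomized algorithm with success probability $2/3$:

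- finding an action $a$ with $R(s_0,a)+\gamma P_aV^*(s_0)\ge V^*(s_0)-d^{-C}$;
- estimating $V^*(s_1)$ within $d^{-C}$.

**Proof:** Choose $k\ge5$ with $2^{(k-4)/(k+4)}>2-\eta$, and apply Lemma 4 with $n=\lfloor(d-1)/(k+4)\rfloor$. Take $C\ge C_0+1$ large enough that $d^{-C}\le\kappa^2/3$. Then $\gamma^2\ge1-\kappa^2$.

The state space is the Euclidean unit ball of $\mathbb R^{(k+4)n}$, and $s_0=0$. The features are the constant and the coordinates of $s$, padded with zeros. There is one action for each $\ell_a$, and one more called *exit*.

At $s\ne0$, call $a$ *open* if $\langle\nu_a,s\rangle\ge\kappa\|s\|_2$. At $0$, the open actions are the $a_j$. We say that $s$ *reveals* $w\in\Theta$ if no open action at $s$ is tight at $w$. The state $0$ reveals no point, and every other state reveals at most a fraction $2^{-(k-4)n}$ of $\Theta$.

For $w\in\Theta$, define the MDP $\mathcal M_w$ as follows.

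- An open action $a$ pays $\kappa r_a$ and moves to $(s-\kappa\nu_a)/\gamma$.
- Exit moves to $0$. It pays $\langle s,w\rangle$ if $s$ reveals $w$, and $-1$ otherwise.
- Every other action pays $-1$ and moves to $0$.

Open actions stay in the ball. Indeed, with $t=\|s\|_2\in[0,1]$ and $\kappa^2\le1/2$, convexity in $t$ gives
$$\|s-\kappa\nu_a\|_2^2\le t^2-2\kappa^2t+\kappa^2\le1-\kappa^2\le\gamma^2.$$

Let $V(s)=\langle s,w\rangle$. For an open action,
$$V(s)-R(s,a)-\gamma P_aV(s)=\kappa\ell_a(w)\ge0.$$
For the remaining actions this difference is $0$ or $V(s)+1\ge0$. At every state it is zero for some action: a tight open action if there is one, and exit otherwise. Hence $TV=V$, so $V=V^*$.

If $w$ is in class $j$, every action at $0$ other than $a_j$ loses at least $\kappa^2$. Values at $s_1$ in different classes differ by at least $\kappa$. For either task, then, a fixed answer is correct for at most one class.

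Let $\mathcal M_\circ$ be the same MDP with exit always paying $-1$. It does not depend on $w$, and it agrees with $\mathcal M_w$ at every state that does not reveal $w$. Take an algorithm making at most $Q$ queries, fix its randomness, and run it on $\mathcal M_\circ$. Its run on $\mathcal M_w$ is identical unless one of these queries reveals $w$. For uniformly random $w\in\Theta$, its success probability is therefore at most
$$\frac12+Q\,2^{-(k-4)n}.$$
Success probability $2/3$ requires $Q\ge2^{(k-4)n}/6$, which exceeds $(2-\eta)^d$ for large $d$. ∎

### 5.1 Discussion

The two theorems meet on the same problems. Take $\gamma=1-d^{-C}$ in Theorem 2. Theorem 1, run with its parameter $\eta$ equal to $1/d$, with $\rho$ concentrated at $s_1$ and with an inverse polynomial $\epsilon$, solves the estimation task in $2^d\,\mathrm{poly}(d)$ queries.

Adaptivity is necessary to reach this rate, as a version of Zanette's (2021) example shows. On the unit ball of $\mathbb R^{d-1}$, fix a unit vector $v$ and a sign, and use one action. If $|\langle s,v\rangle|\le\gamma$, move to $\langle s,v\rangle v/\gamma$ with no reward. Otherwise move to $0$ with reward $\pm\langle s,v\rangle$. Then $V^*(s)=\pm\langle s,v\rangle$, and only states of the second kind disclose the sign. For any sampling distribution, averaging over $v$ shows that some $v$ gives those states mass at most $(1-\gamma^2)^{(d-2)/2}$. A distribution chosen from the features alone thus needs $(1-\gamma)^{-\Omega(d)}$ samples as $\gamma\to1$.

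## 6. Conclusion

The guarantees of approximate linear programming have relied on a good sample being supplied from outside. We have shown that such a sample can be built from the features and the answers to earlier queries. Its size has exponential rate two in the number of features, and no method achieves a smaller rate. The horizon, which enters the base of the exponential for a fixed sampling distribution, costs only logarithmic factors in the number of exact queries.

Two questions remain. The first is whether the running time can also be brought to $2^{(1+o(1))d}$. The second is whether $2^d$ times a polynomial number of queries can achieve (2) up to an absolute constant, without the factor $d$ paid in Theorem 1.

## A. Proof of Lemma 2

Let $X_0,\dots,X_{m-1}$ be independent and uniform on $X$. Let $Y_j$ be $b^jX_j$ with each coordinate rounded toward zero. For $J\subseteq\{0,\dots,m-1\}$, define
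$$\chi(J)=\Pr\Big[\sum_{j\in J}(Y_j-Y_j')=0\Big],$$
where the $Y'_j$ are independent copies. Each $Y_j-Y_j'$ is symmetric. For any choice of signs, $\chi(J)$ is therefore the squared Euclidean norm of the probability mass function of $\sum_{j\in J}\pm Y_j$.

The sum of all the $Y_j$ takes at most $(3Nb^m)^d$ values, so its collision probability is at least $(3Nb^m)^{-d}$. With $K=2b^d$,
$$K^m\chi(\{0,\dots,m-1\})\ge2^m(3N)^{-d}>1=\chi(\emptyset).$$
Choose $J$ to maximize $K^{|J|}\chi(J)$. Then $J$ is nonempty, and maximality gives
$$\chi(J\setminus\{j\})\le K\chi(J)\qquad\forall j\in J. \tag{8}$$

Let $t=\max J$. Set $\varsigma_t=1$, and $\varsigma_j=-1$ for the other $j\in J$. Let $p$ be the mass function of $U=\sum_{j\in J}\varsigma_jY_j$, and $p_j$ that of $U-\varsigma_jY_j$.

Suppose that for every $y\in\mathbb Z^d$ there is $B_y\subseteq X$, with $|B_y|\le\alpha|X|$, such that $U=y$ forces $X_j\in B_y$ for some $j\in J$. A union bound and independence give
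$$p(y)\le\sum_{j\in J}q_j(y),\qquad q_j(y)=\mathbb E\big[\mathbf 1\{X_j\in B_y\}\,p_j(y-\varsigma_jY_j)\big].$$
By Cauchy–Schwarz, $q_j(y)^2\le\alpha\,\mathbb E[p_j(y-\varsigma_jY_j)^2]$. Summing over $y$ and using (8),
$$\|q_j\|_2^2\le\alpha\,\chi(J\setminus\{j\})\le\alpha K\chi(J).$$
The triangle inequality now yields
$$\chi(J)=\|p\|_2^2\le m^2\alpha K\chi(J)=\tfrac12\chi(J),$$
which is impossible because $\chi(J)>0$.

Hence there is a $y$ such that, for every $B$ with $|B|\le\alpha|X|$, some outcome has $U=y$ and $X_j\notin B$ for all $j\in J$. Dividing by $b^t$ and accounting for the rounding, this outcome satisfies
$$\Big\|X_t-\sum_{j\in J\setminus\{t\}}b^{j-t}X_j-\frac y{b^t}\Big\|_\infty\le\frac{|J|}{b^t}\le\frac{t+1}{2^t}\le1.$$
Take $z=y/b^t$, and let the $\lambda_i$ be the numbers $b^{j-t}$ for $j\in J\setminus\{t\}$. Their sum is at most $1/(b-1)$. ∎

## B. Proof of Lemma 4

Throughout, implied constants depend only on $k$. We write $|\cdot|$ for the max-norm of a vector and $[n]=\{1,\dots,n\}$.

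**The alphabet.** Gerencsér and Harangi (2019, Theorem 1) proved that $\mathbb R^k$ contains $2^{k-1}+1$ points, any three of which form an acute triangle. We keep $q=2^{k-1}$ of them. Acuteness is an open condition, so we may make the points rational and then scale them to integer vectors $p_0,\dots,p_{q-1}$. They satisfy
$$\langle p_{j'}-p_j,\ p_{j''}-p_j\rangle\ge1\qquad\text{whenever } j',j''\ne j. \tag{9}$$

**Two set systems.** For some constant $\delta>0$ and all large $n$, the following exist.

- A list of at most $n/k$ subsets of $[n]$ of size $O(1)$, called *checks*. Each index lies in at most 8 checks, and each $I\subseteq[n]$ with $|I|\le\delta n$ meets at least $6|I|$ checks.
- Sets $\Gamma_1,\dots,\Gamma_n\subseteq[n]$ of size $O(1)$ such that, whenever $|J|\ge n/k$, the union $\bigcup_{i\in J}\Gamma_i$ misses at most $\delta n$ indices.

For the first, let each index join 8 bins chosen independently and uniformly from $r=\lfloor n/(2k)\rfloor$ bins. A set of size $t$ meets fewer than $6t$ bins only if at least $2t$ of its $8t$ choices repeat an earlier one. The failure probability is at most
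$$\sum_{1\le t\le\delta n}\Big(\frac{en}t\Big)^t2^{8t}\Big(\frac{8t}r\Big)^{2t}\le\sum_{t\ge1}\big(O(\delta)\big)^t<1$$
for small $\delta$. Now split each bin into as few pieces as possible of size at most $16k$. This adds at most $n/(2k)$ sets and preserves the other properties.

For the second, form each $\Gamma_i$ from $h$ independent uniform indices. The failure probability is at most $4^n(1-\delta)^{hn/k}$, which is less than 1 for a large constant $h$.

**The points.** Let $\Omega$ be the subgroup of words $\sigma\in\mathbb Z_q^n$ whose symbols sum to zero on every check. Then
$$|\Omega|\ge q^{n-n/k}\ge2^{(k-2)n}. \tag{10}$$
Identify symbols with the integers $0,\dots,q-1$. Let $t_i(\sigma)$ be the integer whose base-$q$ digits are the symbols of $\sigma$ on $\Gamma_i$.

Write a vector of $\mathbb R^{(k+4)n}$ as $(x_i,y_i,z_i)_{i\in[n]}$, with $x_i\in\mathbb R^k$ and $y_i,z_i\in\mathbb R^2$. For $\sigma\in\Omega$, define $w^\sigma$ by
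$$x_i^\sigma=p_{\sigma_i},\qquad y_i^\sigma=\big(t_i(\sigma),\,t_i(\sigma)^2\big),\qquad z_i^\sigma=\sigma_i\,y_i^\sigma.$$
These points are distinct and have integer coordinates of size $O(1)$.

**The constraints.** For $\sigma\in\Omega$, $i\in[n]$ and a symbol $j\ne\sigma_i$, define the affine function
$$F_{i,j}^\sigma=\langle p_j-p_{\sigma_i},\ x_i-p_{\sigma_i}\rangle.$$
By (9), its value at $w^{\sigma'}$ is zero if $\sigma'_i=\sigma_i$ and at least 1 otherwise. Write $F_i^\sigma$ for the choice $j=\sigma_i+1\bmod q$.

To each $\sigma$ and $i$ we associate the following pairs $(F,g)$ of affine functions, where $g$ is vector-valued.

| Type | $F$ | $g$ |
|---|---|---|
| A, for each $j\ne\sigma_i$ | $F_{i,j}^\sigma$ | $z_i-\sigma_iy_i$ |
| B, for each check $E\ni i$ | $\sum_{i'\in E\setminus\{i\}}F_{i'}^\sigma$ | $x_i-x_i^\sigma$ |
| C | $\sum_{i'\in\Gamma_i}F_{i'}^\sigma$ | $y_i-y_i^\sigma$ |
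| D | $y_{i,2}-2t_i(\sigma)y_{i,1}+t_i(\sigma)^2$ | $(x_{i'}-x_{i'}^\sigma)_{i'\in\Gamma_i}$ |

In each pair, $F$ vanishes at $w^\sigma$ and is a nonnegative integer at every $w^{\sigma'}$. Moreover, $g$ vanishes at every $w^{\sigma'}$ where $F$ does. For types A and C this follows from the definition of the points. For type B, the other symbols of a check determine the remaining one. For type D, $F(w^{\sigma'})=(t_i(\sigma')-t_i(\sigma))^2$.

Choose a constant $K$ exceeding every $|g(w^{\sigma'})|$ by at least 1. Our constraints are the functions $KF\pm g_l$, over all pairs and all coordinates $l$ of $g$. On the points $w^{\sigma'}$, each has the same zero set as its $F$ and is at least 1 elsewhere. Each pair depends on $\sigma$ through $O(1)$ symbols, so there are $O(n)$ distinct constraints. Their gradients have Euclidean norm $O(1)$.

Divide all constraints by a common constant so that the gradients have norm at most 1, and call the results $\tilde\ell_a$. With $\Lambda=\max_\sigma\|w^\sigma\|_1=O(n)$, put
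$$\Theta=\{w^\sigma/\Lambda:\sigma\in\Omega\},\qquad\ell_a(w)=\tilde\ell_a(\Lambda w)/\Lambda.$$
This leaves the gradients unchanged. Each $\ell_a$ vanishes at a point of $\Theta$, so $|r_a|\le1$. Its nonzero values on $\Theta$ are $\Omega(1/n)$, which proves property 1.

**The classes.** Choose a coordinate $i_0$ that is not identically zero on $\Omega$, and classify points by $\sigma_{i_0}$. The classes are cosets of a proper subgroup, so each contains at most half of the points. Each is the zero set of a constraint of type A.

Fix a unit vector in $\mathbb R^k$ whose inner products with the $p_j$ are distinct. Place it in the coordinates $x_{i_0}$ to obtain $s_1$. It separates the classes by $\Omega(1/n)$, which proves property 3.

**The directions.** Fix a unit vector $u$ and write $-u=(\dot x_i,\dot y_i,\dot z_i)_{i\in[n]}$. Call $\sigma$ *exceptional* if $\langle\nu_a,u\rangle<\kappa$ for every $a$ tight at $w^\sigma/\Lambda$.

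Let $\sigma$ be exceptional. Every pair associated with $\sigma$ then satisfies $|\dot g|\le K\dot F+O(\kappa)$, where a dot denotes the linear part evaluated at $-u$. For a constant $K_1\ge1$, the four types give
$$|\dot z_i-\sigma_i\dot y_i|\le K\langle p_j-p_{\sigma_i},\dot x_i\rangle+K_1\kappa\qquad(j\ne\sigma_i), \tag{11}$$
$$|\dot x_i|\le K_1\Big(\kappa+\max_{i'\in E\setminus\{i\}}|\dot x_{i'}|\Big)\qquad(E\ni i), \tag{12}$$
$$|\dot y_i|\le K_1\Big(\kappa+\max_{i'}|\dot x_{i'}|\Big), \tag{13}$$
$$|\dot x_{i'}|\le K_1\big(\kappa+|\dot y_i|\big)\qquad(i'\in\Gamma_i). \tag{14}$$
An empty maximum is read as zero.

Suppose two exceptional words $\sigma,\sigma'$ differ on a set $J$ with $|J|\ge n/k$. For $i\in J$, add (11) for $\sigma$ with $j=\sigma_i'$ to (11) for $\sigma'$ with $j=\sigma_i$. The inner products cancel, leaving
$$|\dot y_i|\le|\sigma_i-\sigma_i'|\,|\dot y_i|\le2K_1\kappa.$$
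Set $K_2=K_1(1+2K_1)$, and for $h\ge1$ let
$$I_h=\{i:|\dot x_i|>K_2^h\kappa\}.$$
By (14), $I_1$ is disjoint from $\bigcup_{i\in J}\Gamma_i$. Hence $|I_1|\le\delta n$.

If $i\in I_{h+1}$, then $i\in I_h$, and every check containing $i$ contains a second member of $I_h$. Otherwise (12) would give $|\dot x_i|\le K_1(1+K_2^h)\kappa\le K_2^{h+1}\kappa$. At least $6|I_{h+1}|$ checks meet $I_{h+1}$, and each index lies in at most 8 checks. Therefore
$$12|I_{h+1}|\le8|I_h|.$$
It follows that $I_h$ is empty for some $h=O(\log n)$, so $\max_i|\dot x_i|\le n^{O(1)}\kappa$. Inequalities (13) and (11) give bounds of the same form on every $\dot y_i$ and $\dot z_i$. Thus
$$1=\|u\|_2\le n^{O(1)}\kappa,$$
with an exponent independent of $C_0$. This is false when $C_0$ is large enough.

Any two exceptional words therefore differ in fewer than $n/k$ positions, so there are at most $2^nq^{n/k}\le4^n$ of them. By (10), they form at most a fraction $2^{-(k-4)n}$ of $\Omega$. This proves property 2. ∎
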